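\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[round]{natbib}

\newtcolorbox{axiombox}[1]{colback=red!5!white,colframe=red!60!black,title={\textbf{Axiom:} #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newcommand{\E}{\mathrm{E}}

\title{Stable Lotteries Always Exist:\\ From Proportional Representation to Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collective decision represents a population proportionally if every rival proposal attracts a smaller share of the population than the share of the budget it would consume. A lottery over affordable decisions that meets this requirement in expectation is called \emph{stable}. Jiang, Munagala, and Wang (2020) proved that stability can be achieved up to a factor of two for all monotone preferences, and asked whether it can be achieved exactly. We prove that it can, for every finite candidate space, every monotone population, and every subadditive cost function. For committees of size $k$, the expected fraction of people who prefer a rival committee $T$ is at most $|T|/(k+1)$, and the coefficient is optimal. We also determine how many people must be consulted: with $m$ candidates, $O(k\log m/\epsilon^2)$ samples attain this guarantee within a factor $1+\epsilon$, and that many are necessary when $m$ is large. Both positive results rest on a new sampling procedure that respects a hard budget and never looks at anyone's preferences.
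\end{abstract}

\section{Introduction}

Many collective decisions are made on the basis of a small sample of opinions. \citet{qiu} formalized this as \emph{representative social choice}, where a mechanism observes samples from a population and chooses from a constrained candidate space. In that framework, maximizing an average score generalizes from the sample to the population, while Arrow-like axioms are incompatible on sufficiently rich candidate spaces. These results leave a basic question. In what strong sense \emph{can} a decision always represent the whole population? A high average score is a weak answer, since a narrow majority may receive everything.

The theory of public goods suggests a stronger one: a group that forms a tenth of the population is entitled to a tenth of the resources. A decision is in the \emph{core} if no group can use its entitlement to buy something that all its members prefer \citep{foley,fain,azizjr}. With indivisible candidates the core can be empty. \citet{cheng} therefore proposed \emph{stable lotteries}, which bound the support for each rival proposal in expectation, and proved their existence for approval ballots and for voters who judge a committee by its best member. For general monotone preferences, \citet{jiang} proved existence up to a factor of $2$, and exactly for committees of size at most $3$. They left the exact general case open.

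In this paper we settle that case, and we show that such lotteries can be learned from a sample of optimal size. The obstacle is the budget. Minimax duality reduces the problem to defending against one random challenger, and a natural defense is to draw several independent copies of the challenger. When challengers differ in cost, these copies are affordable only on average. We give a sampling rule that stays within budget on every draw and loses nothing in the guarantee.

\paragraph{Applications} Preferences need only be monotone, and costs need only be subadditive. This covers the following settings.
\begin{itemize}[leftmargin=2em,itemsep=0.1em]
\item \emph{Legislatures and Boards}: There are $k$ seats, and voters may value combinations of members in arbitrary ways.
\item \emph{Participatory Budgeting}: Projects differ in cost, may complement one another, and may draw on several limited resources.
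\item \emph{AI Alignment}: A provider offers a collection of policies under a compute budget. Policies differ in cost and may share components, and users disagree about which collections serve them best.
\end{itemize}

\section{Related Work}

\paragraph{Stable Lotteries} The closest works are \citet{cheng} and \citet{jiang}. We take from them the definition of stability, the minimax reduction, and the idea of using multiplicative weights to compute a lottery. The equal-cost argument in Section~\ref{sec:equal} is due to \citet{cheng}. The factor $2$ of \citet{jiang} comes from dependent rounding. They also show that a single committee cannot guarantee a factor below $2$, so randomization is necessary for our result. We know of no earlier exact theorem for general monotone preferences. With one seat, our guarantee is that of maximal lotteries \citep{fishburn}.

\paragraph{Uses of Stability in Social Choice} Stable lotteries and their variants underlie results on utilitarian distortion \citep{ebadian}, metric distortion \citep{cai}, and small Condorcet winning sets \citep{charikar,song}. In these applications the challenger is a single candidate of unit cost. Our challengers are arbitrary sets of arbitrary cost.

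\paragraph{Learning and AI Alignment} \citet{qiu} proves generalization bounds for scoring mechanisms, and \citet{kehne} studies proportionality from sampled approval ballots. Nash learning from human feedback \citep{munos} applies maximal lotteries to alignment, and \citet{golz} analyze its distortion. Our learning mechanism combines the new sampler with standard tools: a product-form weight update \citep{cms} and averaging of online decisions \citep{ccg}. The lower bound uses a standard Fano-type argument.

\section{Problem Settings of Budgeted Representation}

\paragraph{Candidates} Let $\mathcal C$ be a finite candidate space and $m=|\mathcal C|$. A \emph{slate} is a subset of $\mathcal C$. The cost function satisfies $w(\emptyset)=0$, $w(S)>0$ for $S\neq\emptyset$, and
\[
w(S\cup T)\le w(S)+w(T).
\]
Examples include additive costs, the maximum of several additive costs, and the total cost of the components that the members of a slate require. Given a budget $K>0$, a slate is \emph{feasible} if $w(S)\le K$.

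\paragraph{Population} Each individual $v$ has a complete and transitive preference $\succeq_v$ over slates, with strict part $\succ_v$. Preferences are \emph{monotone}: $S\supseteq S'$ implies $S\succeq_v S'$. A population $\mathcal D$ is a distribution over such preferences.

\paragraph{Outcomes} An outcome is a lottery $\Lambda$ over slates. The support of a \emph{challenger} $T\subseteq\mathcal C$ is
\[
V(S,T)=\Pr_{v\sim\mathcal D}[T\succ_v S],\qquad V(\Lambda,T)=\E_{S\sim\Lambda}V(S,T).
\]
A \emph{representational mechanism} maps a sample $\mathcal S$ of independent draws from $\mathcal D$ to a lottery, possibly using randomness of its own.

\begin{axiombox}{Stability \citep{cheng,jiang}}
The lottery $\Lambda$ is supported on feasible slates, and $V(\Lambda,T)<w(T)/K$ for every nonempty slate $T$.
\end{axiombox}

\begin{remark}[Individual-Issue Pairs]
In the model of \citet{qiu}, a candidate is a policy over many issues, and a sample is one person's ranking of the outcomes of one issue. Such a pair can play the role of $v$: it compares two slates by the best outcome that their policies recommend on that issue. One can also let $v$ be a person who judges slates across all issues at once.
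\end{remark}

\paragraph{Committees as Special Case} In the \emph{committee setting}, $w(S)=|S|$ and the budget is an integer $k\ge1$.

\section{Summary of Key Results}

\paragraph{Sampling Under a Hard Budget (Sections \ref{sec:sampler}, \ref{sec:potential})} Given a random item of mean cost $\beta$, one can draw a set of items of total cost below $B$ such that, under every ranking, the random item beats the whole set with probability at most $(1+\eta)\beta/B$. Here $\eta>0$ is arbitrary (Theorem~\ref{thm:sampler}). This is the main technical contribution.

\paragraph{Existence of Stable Lotteries (Section \ref{sec:existence})} A stable lottery exists for every population, cost function, and budget (Theorem~\ref{thm:existence}, Corollary~\ref{cor:stable}). For committees it satisfies the stronger bound $|T|/(k+1)$, which corresponds to the Droop quota.

\paragraph{Optimal Generalization (Section \ref{sec:learning})} A one-pass mechanism achieves the same guarantee, within a factor $1+\epsilon$, for a population known only through samples (Theorem~\ref{thm:learning}). For committees it needs $O(k\log m/\epsilon^2)$ samples, which is optimal up to a constant when $m$ is large (Theorem~\ref{thm:lower}).

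\section{Stability Against Challengers of Equal Cost}\label{sec:equal}

We first recall the known case. By the minimax theorem, it suffices to defend against a challenger $T_0$ drawn from a known distribution. Suppose all possible challengers cost $s$. Draw $\ell=\lfloor K/s\rfloor$ independent copies $T_1,\dots,T_\ell$ and let $S$ be their union. If $T_0\succ_v S$, then by monotonicity $T_0$ is the unique favorite of $v$ among $T_0,\dots,T_\ell$. By symmetry this has probability at most $1/(\ell+1)<s/K$.

When costs differ, the number of copies that fit depends on which copies were drawn. Expensive copies are more likely to be turned away, and they displace cheap ones when accepted. The symmetry between the challenger and the copies is lost. Moreover, one individual may rank the expensive challengers first and another the cheap ones, and a single lottery has to serve both.

\section{Stability Against General Challengers}

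\subsection{The Descending Sampler}\label{sec:sampler}

Consider items $1,\dots,r$ with costs $0<s_1\le\dots\le s_r$ and weights $\mu_1,\dots,\mu_r>0$. Let $\beta=\sum_j\mu_js_j$, and fix $B>0$ and $\eta>0$. Put
\[
b_0=\eta\beta,\qquad b_j=b_{j-1}+\mu_js_j,\qquad t_j=\ln(b_j/b_0).
\]
Thus $t_0=0$ and $b_r=(1+\eta)\beta$. We call $(t_{j-1},t_j]$ \emph{phase $j$}, and write $x^+=\max(x,0)$.

\begin{definition}[Descending Sampler]
Start with budget $B$, and run a clock from $t_r$ down to $0$. While the clock is in phase $j$ and the remaining budget is $c$, buy item $j$ at exponential rate $(c/s_j-1)^+$. Each purchase, including a repeated one, reduces the budget by $s_j$. Return the set $R$ of items bought.
\end{definition}

\begin{theorem}[Sampling Under a Hard Budget]\label{thm:sampler}
The descending sampler always satisfies $\sum_{j\in R}s_j<B$. For every linear order of the items,
\begin{equation}\label{eq:sampler}
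\sum_{j=1}^r\mu_j\Pr[\,j\text{ strictly precedes every item of }R\,]\ \le\ (1+\eta)\frac{\beta}{B}.
\end{equation}
\end{theorem}

The event in \eqref{eq:sampler} includes the case $R=\emptyset$. The sampler does not depend on the order, so the same random set works for all individuals.

\subsection{Avoidance Probabilities and Their Potential}\label{sec:potential}

We now give the two lemmas behind Theorem~\ref{thm:sampler}. Let $\Gamma$ be the finite set of positive numbers of the form $B-\sum_j a_js_j$, with integers $a_j\ge0$. All budgets below lie in $\Gamma$. For a set $A$ of items and a time $t$ in phase $j$, write
\[
s=s_j,\qquad \rho=c/s,\qquad \chi=\mathbf 1_{j\notin A}.
\]
At $t=0$ we use the values of phase $1$. A dot denotes the derivative in $t$, and we often suppress the argument $t$. Note that $s$ is nondecreasing in $t$.

Let $h_A(t,c)$ be the probability that the sampler, started at clock time $t$ with budget $c$, buys nothing from $A$. Then $0<h_A\le1$, and conditioning on the first instant gives
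\begin{equation}\label{eq:h}
\dot h_A(c)=(\rho-1)^+\bigl(\chi\,h_A(c-s)-h_A(c)\bigr),\qquad h_A(0,c)=1.
\end{equation}
The right side is zero when $c\le s$.

\begin{definition}[Potential]
The potential $u_A(t,c)$ is the continuous solution of $\dot u_A=\mathcal L_Au_A$ with $u_A(0,c)=1$, where
\begin{equation}\label{eq:L}
\mathcal L_Az(c)=
\begin{cases}
\rho\bigl(\chi\,z(c-s)-z(c)\bigr),&\rho>1,\\
\rho\chi+1-\rho-z(c),&\rho\le1.
\end{cases}
\end{equation}
\end{definition}

\begin{remark}
The potential is the probability of avoiding $A$ for an auxiliary sampler that may overspend. If $\rho>1$, it buys at rate $\rho$. If $\rho\le1$, it stops at rate $1$, making a final purchase with probability $\rho$. Its output plays the role of the $\ell+1$ symmetric copies in Section~\ref{sec:equal}.
\end{remark}

\begin{lemma}[Budget Comparison]\label{lem:budget}
For all $A$, $t$, and $c\in\Gamma$ with $c>s$, we have $h_A(t,c)\le u_A(t,c-s)$.
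\end{lemma}

\begin{example}[More Budget Can Hurt]
Let the costs be $1$ and $3$, let $A$ contain only the cheap item, and let $\eta$ be small. With budget $3$, the sampler skips the expensive item and very likely buys the cheap one. With budget $3.5$, it may buy the expensive item, after which it cannot afford the cheap one. So $h_A$ need not decrease with the budget. The proof of Lemma~\ref{lem:budget} handles this by comparing all larger budgets at once, each with a suitable discount.
\end{example}

\begin{lemma}[Potential Drop]\label{lem:drop}
If $j\notin A$ and $A'=A\cup\{j\}$, then
\[
u_A(t_r,B)-u_{A'}(t_r,B)\ \ge\ \frac{B\mu_j}{b_r}\,h_{A'}(t_r,B).
\]
\end{lemma}

Theorem~\ref{thm:sampler} follows by adding the items to $A$ in the given order, since the potential can drop by at most $1$ in total.

\subsection{Existence of Stable Lotteries}\label{sec:existence}

\begin{theorem}[Proportional Representation by Lottery]\label{thm:existence}
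For every $\mathcal C$, $w$, $\mathcal D$, and $B>0$, there is a lottery $\Lambda$ over slates of cost strictly less than $B$ such that
\[
V(\Lambda,T)\le\frac{w(T)}{B}\qquad\text{for every }T\subseteq\mathcal C.
\]
\end{theorem}

\begin{corollary}[Stable Lotteries Always Exist]\label{cor:stable}
A stable lottery exists for every $\mathcal C$, $w$, $\mathcal D$, and $K$. In the committee setting there is one with $V(\Lambda,T)\le|T|/(k+1)$ for all $T$. For each $k$, no smaller coefficient works for all $m$ and $\mathcal D$.
\end{corollary}

\begin{remark}
Replacing a slate by a feasible slate that everyone weakly prefers cannot increase the support of any challenger. The stable lottery can therefore be supported on Pareto optimal feasible slates.
\end{remark}

\section{Generalization of Stability}\label{sec:learning}

\subsection{A One-Pass Mechanism}

Challengers with $w(T)>B$ satisfy the bound of Theorem~\ref{thm:existence} automatically. Let $\mathcal T$ be the family of nonempty slates with $w(T)\le B$. We assume $\mathcal T\neq\emptyset$, as otherwise the empty slate suffices. Fix weights $\pi(T)>0$ with $\sum_{T\in\mathcal T}\pi(T)\le1$.

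\begin{definition}[Reweighting Mechanism]
Let $\epsilon\in(0,1]$, $\eta=\epsilon/11$, and $W_1=\pi$. Given $\mathcal S=(v_1,\dots,v_n)$, do the following for $i=1,\dots,n$.
\begin{enumerate}[leftmargin=2em,itemsep=0.1em]
\item Run the descending sampler on the items $T\in\mathcal T$, with costs $w(T)$, weights $W_i(T)$, and parameters $B,\eta$. Let $S_i$ be the union of the slates bought.
\item For each $T\in\mathcal T$, set
\[
W_{i+1}(T)=W_i(T)\Bigl(1+\eta\Bigl(\mathbf 1_{T\succ_{v_i}S_i}-(1+\eta)\frac{w(T)}{B}\Bigr)\Bigr).
\]
\end{enumerate}
Output the uniform lottery $\Lambda$ over $S_1,\dots,S_n$.
\end{definition}

\begin{theorem}[Generalization Bound for Stability]\label{thm:learning}
Every slate output by the reweighting mechanism costs less than $B$. Let $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:n}
|\mathcal S|\ \ge\ \frac{121}{\epsilon^2}\,\max_{T\in\mathcal T}\ \frac{B}{w(T)}\ln\frac{2}{\delta\,\pi(T)}.
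\end{equation}
Then with probability at least $1-\delta$, we have $V(\Lambda,T)\le(1+\epsilon)\,w(T)/B$ for all $T\subseteq\mathcal C$.
\end{theorem}

Since $B$ can be taken strictly larger than $K$, a finite sample even gives exact stability. We state this in the style of the probabilistic axioms of \citet{qiu}.

\begin{axiombox}{Probabilistic Stability (PS)}
For every population, the output lottery is stable for that population with probability $1-e^{-\Omega(|\mathcal S|)}$. The implied constants do not depend on the population.
\end{axiombox}

\begin{corollary}[Representative Possibility]\label{cor:ps}
For every $\mathcal C$, $w$, and $K$, some representational mechanism satisfies PS. In the committee setting, a sample of size
\[
|\mathcal S|\ge\frac{121(k+1)}{\epsilon^2}\ln\frac{4m}{\delta}
\]
yields, with probability at least $1-\delta$, a lottery over feasible slates such that
\begin{equation}\label{eq:target}
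V(\Lambda,T)\le(1+\epsilon)\frac{|T|}{k+1}\qquad\text{for all }T.
\end{equation}
For $\epsilon=1/(k+1)$, such a lottery is exactly stable.
\end{corollary}

\subsection{A Matching Lower Bound}

\begin{theorem}[Necessary Sample Size]\label{thm:lower}
Consider the committee setting, and let $0<\epsilon\le1/15$. Suppose that for every population, a mechanism outputs with probability at least $1/2$ a lottery over feasible slates satisfying \eqref{eq:target}. Then
\[
|\mathcal S|\ \ge\ \frac{k+1}{225\,\epsilon^2}\ln\frac{\epsilon m}{4k}.
\]
This holds even if individuals judge slates by their best member and only single candidates challenge.
\end{theorem}

For $\epsilon\le1/15$ and $m\ge(4k/\epsilon)^2$, the sample complexity at constant confidence is thus $\Theta(k\log m/\epsilon^2)$. Allowing arbitrary monotone preferences and challengers of every size costs only a constant factor over the simplest case.

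\section{Conclusion}

We have shown that proportional representation by lottery is always possible under a hard budget, and that for committees it can be learned at the optimal rate.

\paragraph{Implications for AI Alignment} Suppose a provider randomizes over collections of policies. It can ensure that any alternative costing a tenth of its budget is strictly preferred by fewer than a tenth of its users, in expectation. This needs no reward model or numerical utilities. For collections of $k$ policies, the number of users consulted grows only logarithmically with the number of available policies.

\paragraph{Limitations and Future Directions} The guarantee concerns challengers chosen before the lottery is drawn. A realized slate may still be blocked, which is unavoidable in general. We do not impose independence of irrelevant alternatives, so our results are compatible with the impossibility theorems of \citet{qiu}. We do not address strategic reporting. Our mechanism keeps a weight for every challenger and uses each sampled individual's comparison of it with the current slate. It would be useful to identify structured settings where less computation and fewer comparisons suffice.

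\paragraph{Broader Impact Statement} These results may help in designing decision procedures that protect minorities. The protection extends only to the population from which the sample is actually drawn.

\begin{thebibliography}{99}\small

\bibitem[Aziz et~al.(2017)]{azizjr}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh (2017). Justified representation in approval-based committee voting. \emph{Social Choice and Welfare}, 48.

\bibitem[Cai et~al.(2026)]{cai}
Z.~Cai, F.~Frank, J.~Hastings, P.~Ramakrishnan, K.~Wang, and Q.~Ye (2026). Stable voting rules on the edge of optimal metric distortion. arXiv:2609.08259.

\bibitem[Cesa-Bianchi et~al.(2004)]{ccg}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile (2004). On the generalization ability of on-line learning algorithms. \emph{IEEE Transactions on Information Theory}, 50.

\bibitem[Cesa-Bianchi et~al.(2007)]{cms}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz (2007). Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66.

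\bibitem[Charikar et~al.(2025)]{charikar}
M.~Charikar, A.~Lassota, P.~Ramakrishnan, A.~Vetta, and K.~Wang (2025). Six candidates are often enough to win a voter majority. In \emph{STOC}.

\bibitem[Cheng et~al.(2020)]{cheng}
Y.~Cheng, Z.~Jiang, K.~Munagala, and K.~Wang (2020). Group fairness in committee selection. \emph{ACM Transactions on Economics and Computation}, 8.

\bibitem[Ebadian et~al.(2022)]{ebadian}
S.~Ebadian, A.~Kahng, D.~Peters, and N.~Shah (2022). Optimized distortion and proportional fairness in voting. In \emph{EC}.

\bibitem[Fain et~al.(2016)]{fain}
B.~Fain, A.~Goel, and K.~Munagala (2016). The core of the participatory budgeting problem. In \emph{WINE}.

\bibitem[Fishburn(1984)]{fishburn}
P.~C. Fishburn (1984). Probabilistic social choice based on simple voting comparisons. \emph{Review of Economic Studies}, 51.

\bibitem[Foley(1970)]{foley}
D.~K. Foley (1970). Lindahl's solution and the core of an economy with public goods. \emph{Econometrica}, 38.

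\bibitem[G\"olz et~al.(2025)]{golz}
P.~G\"olz, N.~Haghtalab, and K.~Yang (2025). Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749.

\bibitem[Jiang et~al.(2020)]{jiang}
Z.~Jiang, K.~Munagala, and K.~Wang (2020). Approximately stable committee selection. In \emph{STOC}.

\bibitem[Kehne(2026)]{kehne}
G.~Kehne (2026). Proportionality from sampled approvals. arXiv:2606.10446.

\bibitem[Munos et~al.(2024)]{munos}
R.~Munos et~al. (2024). Nash learning from human feedback. In \emph{ICML}.

\bibitem[Qiu(2024)]{qiu}
T.~Qiu (2024). Representative social choice: From learning theory to AI alignment. arXiv preprint.

\bibitem[Song et~al.(2026)]{song}
H.~Song, T.~Nguyen, and Y.-S. Lin (2026). A few good choices. In \emph{SODA}.

\end{thebibliography}

\appendix

\section{Additional Definitions}

\begin{definition}[Regular Functions and Subsolutions]
A function $z$ on $[0,t_r]\times\Gamma$ is \emph{regular} if, for each $c$, it is Lipschitz in $t$ on every phase and satisfies $\lim_{t\downarrow t_j}z(t,c)\le z(t_j,c)$ for $0\le j<r$. That is, it can only jump downward. A regular $z$ is a \emph{subsolution for $A$} if $z(0,\cdot)\le1$ and $\dot z\le\mathcal L_Az$ for almost every $t$.
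\end{definition}

\section{Proofs in Stability Against General Challengers}

\subsection{Two Preliminary Lemmas}

\begin{lemma}[Comparison Principle]\label{lem:compare}
Let $d$ be regular with $d(0,\cdot)\le0$. Suppose that for almost every $t$,
\[
\dot d(c)\le\alpha\,d(c-s)-\gamma\,d(c),
\]
where $\alpha\ge0$ and $\gamma$ depend only on $c$ and the phase, and the first term is absent when $c\le s$. Then $d\le0$. In particular, every subsolution $z$ for $A$ satisfies $z\le u_A$.
\end{lemma}

\begin{proof}
Induct on $c\in\Gamma$. The induction hypothesis gives $\dot d(c)\le-\gamma d(c)$, so $e^{\gamma t}d(t,c)$ is nonincreasing on each phase. Since $d$ starts nonpositive and only jumps downward, it stays nonpositive. For the last claim, take $d=z-u_A$ and use \eqref{eq:L}.
\end{proof}

The zero function is a subsolution for every $A$, so $u_A\ge0$. Also $u_\emptyset\equiv1$.

For fixed $A$, let $y(t)$ be the continuous solution of
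\[
\dot y=\chi-y,\qquad y(0)=1.
\]
Then $0<y\le1$.

\begin{lemma}[Decay of Avoidance]\label{lem:decay}
We have $h_A(t,c)\le y(t)^{(\rho-1)^+}$.
\end{lemma}

\begin{proof}
Let $\psi(t,c)$ be the right side. When a new phase begins, $s$ does not decrease, so $\psi$ can only jump upward. Hence $h_A-\psi$ is regular, and it vanishes at $t=0$. On a phase with $\rho\le1$, both functions are constant. On a phase with $\rho>1$,
\[
\dot\psi(c)=(\rho-1)\bigl(\chi y^{\rho-2}-\psi(c)\bigr)\ge(\rho-1)\bigl(\chi\psi(c-s)-\psi(c)\bigr),
\]
because $y^{\rho-2}\ge y^{(\rho-2)^+}=\psi(c-s)$. Subtract this from \eqref{eq:h} and apply Lemma~\ref{lem:compare}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:budget}}

\begin{proof}
Fix $A$ and write $h=h_A$. Let
\[
\kappa(y)=\int_0^1y^x\,dx\in(0,1],
\]
which is smooth for $y>0$ and equals $(1-y)/\ln(1/y)$ for $y<1$. Define
\begin{align*}
\phi(t,c)&=\max_{c'\in\Gamma,\ c'\ge c}\ h(t,c')\,y^{\,1-(c'-c)/s},\\
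\Phi(t,c)&=\max\bigl\{\phi(t,c),\ 1+\kappa(y)\ln\phi(t,c)\bigr\}.
\end{align*}
We will show that $\Phi$ is a subsolution for $A$. This proves the lemma, because the choice $c'=c$ in $\phi(t,c-s)$ then gives
\[
h(t,c)\le\phi(t,c-s)\le\Phi(t,c-s)\le u_A(t,c-s).
\]

\emph{Step 1: regularity.} At $t=0$ we have $h=y=\phi=\Phi=1$. When a new phase begins, each exponent $1-(c'-c)/s$ can only increase. Hence $\phi$ can only jump downward. The same holds for $\Phi$, which is increasing in $\phi$.

On each phase, $\Phi(\cdot,c)$ is the maximum of finitely many smooth functions with bounded derivatives, two for each $c'$. It is therefore Lipschitz. At any interior point where it is differentiable, its derivative equals that of each function attaining the maximum. Fix such a point $t$.

\emph{Step 2: the maximizing budget.} Let $c'$ attain $\phi(t,c)$. Holding $c'$ fixed, put
\[
g=\frac{c'-c}{s}\ge0,\qquad f=h(c')\,y^{1-g},\qquad \alpha=(\rho+g-1)^+,\qquad \nu=\alpha+1-g=\max(\rho,1-g).
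\]
Since $c'/s=\rho+g$, Lemma~\ref{lem:decay} gives $h(c')\le y^\alpha$, and so
\begin{equation}\label{eq:fbound}
f\le y^\nu.
\end{equation}
Let $Q=f/y$. Let $P=h(c'-s)\,y^{1-g}$ if $c'>s$, and $P=0$ otherwise. From \eqref{eq:h} and $\dot y=\chi-y$,
\[
\dot f=\alpha(\chi P-f)+(1-g)(\chi Q-f)=\chi\bigl(\alpha P+(1-g)Q\bigr)-\nu f.
\]
If $g\le1$, then $P\le1$ and both coefficients $\alpha$ and $1-g$ are nonnegative. If $g>1$, then $c'-s$ competes in the maximum defining $\phi(c)$. This gives $Py\le f$, that is, $P\le Q$, and hence $\alpha P+(1-g)Q\le\nu Q$. In both cases,
\begin{equation}\label{eq:fdot}
\dot f\le\nu\bigl(\chi\max(P,Q)-f\bigr)\qquad\text{and}\qquad\max(P,Q)\le\max(1,Q).
\end{equation}

Next we identify which term attains $\Phi$. If $y=1$, then $f\le y$ and $1+\ln f\le f$, so $\Phi=f$. If $y<1$, write $f=y^a$, so that $1+\kappa(y)\ln f=1-a(1-y)$. The convex function $a\mapsto y^a$ meets this line at $a=0$ and $a=1$. Therefore
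\begin{equation}\label{eq:branch}
\Phi=f\quad\text{if }f\le y,\qquad\qquad\Phi=1-a(1-y)\quad\text{if }f>y.
\end{equation}

\emph{Step 3: the case $\rho>1$.} Here $\nu=\rho$, so $f\le y$ by \eqref{eq:fbound}, and $\Phi=f$. The numbers $P$ and $Q$ are the terms for $c'-s$ and $c'$ in the maximum defining $\phi(c-s)$. Both are therefore at most $\Phi(c-s)$, and \eqref{eq:fdot} gives
\[
\dot\Phi(c)\le\rho\bigl(\chi\Phi(c-s)-\Phi(c)\bigr)=\mathcal L_A\Phi(c).
\]

\emph{Step 4: the case $\rho\le1$.} Now $\rho\le\nu\le1$. We must show that
\begin{equation}\label{eq:goal}
\dot\Phi\le1-\Phi\quad\text{if }\chi=1,\qquad\qquad\dot\Phi\le1-\rho-\Phi\quad\text{if }\chi=0.
\end{equation}

Suppose first that $f\le y$. Then $\Phi=f$ and $Q\le1$, so $\dot f\le\nu(\chi-f)$ by \eqref{eq:fdot}. For $\chi=1$ this is at most $1-f$. For $\chi=0$ it is at most $-\rho f\le1-\rho-f$, since $(1-\rho)(1-f)\ge0$. So \eqref{eq:goal} holds.

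Suppose instead that $f>y$. Then $y<1$, and $a=\ln f/\ln y$ satisfies $a\ge\nu$ by \eqref{eq:fbound}. Since $Q>1$, \eqref{eq:fdot} gives
\[
\frac{\dot f}{f}\le\nu\Bigl(\frac\chi y-1\Bigr)=\nu\,\frac{\dot y}{y}.
\]
Differentiating $\ln f=a\ln y$ then yields $\dot a\ln(1/y)\ge(a-\nu)\,\dot y/y$. By \eqref{eq:branch},
\[
\dot\Phi=a\dot y-(1-y)\dot a\ \le\ a(\chi-y)-\kappa(y)(a-\nu)\frac{\dot y}{y}.
\]
If $\chi=1$, then $\dot y\ge0$, so $\dot\Phi\le a(1-y)=1-\Phi$. If $\chi=0$, then $\dot y/y=-1$, and $\kappa(y)\le1$ gives
\[
\dot\Phi\le-ay+a-\nu=1-\Phi-\nu\le1-\rho-\Phi.
\]
This proves \eqref{eq:goal}, so $\Phi$ is a subsolution for $A$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:drop}}

\begin{proof}
Write $h=h_{A'}$ and $u=u_{A'}$. Let $\chi$ and $\chi'$ be the indicators belonging to $A$ and $A'$, and let $\iota$ be the indicator of phase $j$. Then $\chi=\chi'+\iota$. Let $p(t)\ge0$ be the continuous solution of $\dot p=\iota/s-p$ with $p(0)=0$. Thus
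\[
p(t_r)=\frac1{s_j}\int_{t_{j-1}}^{t_j}e^{t-t_r}\,dt=\frac{b_j-b_{j-1}}{s_jb_r}=\frac{\mu_j}{b_r}.
\]
Put $H(t,c)=c\,p(t)\,h(t,c)\ge0$ and $z=u+H$. We claim that $z$ is a subsolution for $A$. It is regular and equals $1$ at $t=0$.

If $\rho>1$, then \eqref{eq:h} and the identity $c(\rho-1)=\rho(c-s)$ give
\begin{align*}
\dot H(c)&=\rho\,\iota\,h(c)-H(c)+c\,p\,(\rho-1)\bigl(\chi'h(c-s)-h(c)\bigr)\\
&=\rho\,\iota\,h(c)+\rho\bigl(\chi'H(c-s)-H(c)\bigr).
\end{align*}
By Lemma~\ref{lem:budget} applied to $A'$, we have $h(c)\le u(c-s)\le z(c-s)$. Adding the equation for $u$,
\[
\dot z(c)\le\rho\,\iota\,z(c-s)+\rho\bigl(\chi'z(c-s)-z(c)\bigr)=\mathcal L_Az(c).
\]

If $\rho\le1$, then $\dot h(c)=0$, so $\dot H(c)=\rho\,\iota\,h(c)-H(c)\le\rho\,\iota-H(c)$. Hence
\[
\dot z(c)\le\rho(\chi'+\iota)+1-\rho-z(c)=\mathcal L_Az(c).
\]
By Lemma~\ref{lem:compare}, $u+H\le u_A$. Evaluating at $(t_r,B)$ proves the lemma.
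\end{proof}

\subsection{Proof of Theorem \ref{thm:sampler}}

\begin{proof}
Item $j$ is bought only when the remaining budget exceeds $s_j$. The budget therefore stays positive, and the total cost is less than $B$.

Let $j_1,\dots,j_r$ be the items in the given order, and let $A_i=\{j_1,\dots,j_i\}$. Item $j_i$ strictly precedes every item of $R$ exactly when $R\cap A_i=\emptyset$. This has probability $h_{A_i}(t_r,B)$. By Lemma~\ref{lem:drop}, the left side of \eqref{eq:sampler} is at most
\[
\frac{b_r}{B}\sum_{i=1}^r\bigl(u_{A_{i-1}}(t_r,B)-u_{A_i}(t_r,B)\bigr)\le\frac{b_r}{B}=(1+\eta)\frac\beta B,
\]
where we used $u_\emptyset=1$ and $u_{A_r}\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:existence}}

\begin{proof}
Let $\mu$ assign positive weights to some nonempty family of nonempty slates. Run the descending sampler with these slates as items, and let $S$ be the union of those bought. By subadditivity, $w(S)<B$.

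Fix an individual $v$, and order the items from best to worst according to $\succeq_v$, breaking ties arbitrarily. If $T\succ_vS$, then by monotonicity $T\succ_vT'$ for every item $T'$ bought. So $T$ strictly precedes all of them. Theorem~\ref{thm:sampler} gives
\begin{equation}\label{eq:defend}
\sum_T\mu(T)\Pr_S[T\succ_vS]\ \le\ (1+\eta)\sum_T\mu(T)\frac{w(T)}{B}\qquad\text{for every }v.
\end{equation}

Now consider the finite zero-sum game in which a defender chooses $S$ with $w(S)<B$, an attacker chooses a nonempty $T$, and the attacker receives $V(S,T)-w(T)/B$. Let $\mu$ be any mixed strategy of the attacker. Averaging \eqref{eq:defend} over $v\sim\mathcal D$ gives
\[
\min_{S:\,w(S)<B}\ \sum_T\mu(T)\Bigl(V(S,T)-\frac{w(T)}B\Bigr)\ \le\ \eta\sum_T\mu(T)\frac{w(T)}B.
\]
The left side does not depend on $\eta>0$, so it is at most $0$. By the minimax theorem, the defender has a mixed strategy $\Lambda$ with $V(\Lambda,T)\le w(T)/B$ for every nonempty $T$. Finally, $V(\Lambda,\emptyset)=0$ by monotonicity.
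\end{proof}

\subsection{Proof of Corollary \ref{cor:stable}}

\begin{proof}
There are finitely many slates, so we can choose $B>K$ such that no slate has cost in $(K,B)$. The lottery of Theorem~\ref{thm:existence} is then supported on feasible slates, and $V(\Lambda,T)\le w(T)/B<w(T)/K$ for nonempty $T$. For committees, take $B=k+1$.

For optimality, let individuals rank the $m$ candidates uniformly at random and judge slates by their best member, with the empty slate last. If $|S|\le k$ and $x\notin S$, then $V(S,\{x\})=1/(|S|+1)\ge1/(k+1)$. So for any lottery over feasible slates, the average of $V(\Lambda,\{x\})$ over $x\in\mathcal C$ is at least $(1-k/m)/(k+1)$. Let $m\to\infty$.
\end{proof}

\section{Proofs in Generalization of Stability}

\subsection{Proof of Theorem \ref{thm:learning}}

\begin{proof}
For $T\in\mathcal T$, write
\[
\omega_T=\frac{w(T)}B\le1,\qquad q_T=(1+\eta)\omega_T\le2,\qquad X_i(T)=\mathbf 1_{T\succ_{v_i}S_i},\qquad V_i(T)=V(S_i,T).
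\]
Since $\eta\le1/11$, all weights remain positive. Each $S_i$ costs less than $B$, by Theorem~\ref{thm:sampler} and subadditivity.

Condition on the first $i-1$ rounds. Then $S_i$ and $v_i$ are independent, and \eqref{eq:defend} with $\mu=W_i$ shows that $\sum_TW_i(T)(X_i(T)-q_T)$ has nonpositive expectation. Hence $\E\sum_TW_{n+1}(T)\le\sum_T\pi(T)\le1$. Define also
\[
Z(T)=\pi(T)\prod_{i=1}^n\bigl(1+\eta(V_i(T)-X_i(T))\bigr)>0.
\]
Given the earlier rounds and $S_i$, the mean of $X_i(T)$ is $V_i(T)$. Hence $\E\sum_TZ(T)\le1$. By Markov's inequality, with probability at least $1-\delta$ both sums are at most $2/\delta$. We work on this event.

Fix $T$ and drop it from the notation. Let $\bar X$ and $\bar V$ be the averages over the $n$ rounds, so that $\bar V=V(\Lambda,T)$. By \eqref{eq:n}, both $\ln(W_{n+1}/\pi)$ and $\ln(Z/\pi)$ are at most $\eta^2n\omega$. We use $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, together with
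\[
(X_i-q)^2\le X_i+2q,\qquad(V_i-X_i)^2\le V_i+X_i.
\]
After dividing by $\eta n$, we obtain
\begin{align*}
(1-\eta)\bar X&\le\eta\omega+(1+2\eta)q=(1+4\eta+2\eta^2)\,\omega,\\
(1-\eta)\bar V&\le\eta\omega+(1+\eta)\bar X.
\end{align*}
Since $\eta\le1/11$, the first inequality gives $\bar X\le(1+6\eta)\omega$. The second then gives
\[
\bar V\le\frac{1+8\eta+6\eta^2}{1-\eta}\,\omega\le(1+11\eta)\,\omega=(1+\epsilon)\,\omega.
\]
A slate outside $\mathcal T$ is empty or costs more than $B$, and satisfies the bound trivially.
\end{proof}

\subsection{Proof of Corollary \ref{cor:ps}}

\begin{proof}
Choose $B>K$ as in the proof of Corollary~\ref{cor:stable}, and $\epsilon\in(0,1]$ with $(1+\epsilon)/B<1/K$. Let $\pi$ be uniform on $\mathcal T$, and let $w_{\min}=\min_{T\in\mathcal T}w(T)$. By Theorem~\ref{thm:learning}, the output fails to be stable with probability at most
\[
2|\mathcal T|\exp\Bigl(-\frac{\epsilon^2w_{\min}}{121B}\,|\mathcal S|\Bigr).
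\]
This proves PS.

For committees, take $B=k+1$ and $\pi(T)=(2m)^{-|T|}$. There are at most $m^\ell$ slates of size $\ell$, so $\sum_T\pi(T)\le\sum_{\ell\ge1}2^{-\ell}=1$. Moreover,
\[
\frac{B}{w(T)}\ln\frac2{\delta\,\pi(T)}=(k+1)\Bigl(\frac{\ln(2/\delta)}{|T|}+\ln(2m)\Bigr)\le(k+1)\ln\frac{4m}\delta.
\]
So Theorem~\ref{thm:learning} gives \eqref{eq:target}. For $\epsilon=1/(k+1)$, its coefficient is $(k+2)/(k+1)^2<1/k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We may assume $\epsilon m>4k$, since otherwise there is nothing to prove. Let $\theta=15\epsilon\le1$ and $\tau=1/(k+1)$.

An individual draws an independent arrival time for each candidate and prefers earlier candidates. Slates are judged by their best member, with the empty slate last. In the population $\mathcal D_0$, all arrival times are exponential with rate $1$. The population $\mathcal D_x$, for $x\in\mathcal C$, differs only in that the arrival time of $x$ has hazard rate $1+\theta$ on $[0,\tau]$ and $1$ afterwards.

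\emph{A successful lottery must often contain $x$.} Under $\mathcal D_x$, consider $x$ and $k$ other candidates. One of them arrives by time $\tau$ with probability $1-e^{-(k+1+\theta)\tau}\ge3/5$. Given this event, $x$ is first with probability
\[
\frac{1+\theta}{k+1+\theta}=\frac1{k+1}\Bigl(1+\frac{k\theta}{k+1+\theta}\Bigr)\ge\frac{1+\theta/3}{k+1}.
\]
Otherwise $x$ is first with probability $1/(k+1)$. Having fewer rivals only helps $x$. So every feasible $S$ with $x\notin S$ satisfies
\[
V(S,\{x\})\ge\frac{1+\theta/5}{k+1}=\frac{1+3\epsilon}{k+1}.
\]
Consequently, a lottery over feasible slates that satisfies \eqref{eq:target} for $\mathcal D_x$ contains $x$ with probability at least $2\epsilon/(1+3\epsilon)\ge\epsilon$.

Let $L$ be the set of candidates that the output lottery contains with probability at least $\epsilon$. Put $L=\emptyset$ if the lottery is not supported on feasible slates. Then $|L|\le k/\epsilon$. Write $\Pr_0$ and $\Pr_x$ for probabilities when the mechanism samples from $\mathcal D_0$ and $\mathcal D_x$. By averaging over candidates, there is an $x$ with
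\[
\Pr\nolimits_0[x\in L]\le\frac{k}{\epsilon m},\qquad\text{while}\qquad\Pr\nolimits_x[x\in L]\ge\frac12.
\]

\emph{Each sample reveals little.} Let $Y$ be the arrival time of $x$. The log-likelihood ratio of the arrival times under $\mathcal D_x$ and $\mathcal D_0$ is $\ln(1+\theta)\mathbf 1_{Y\le\tau}-\theta\min(Y,\tau)$. Under $\mathcal D_x$ we have $\Pr[Y\le\tau]=(1+\theta)\,\E\min(Y,\tau)$. Preferences are a function of the arrival times, so
\[
\mathrm{KL}(\mathcal D_x\|\mathcal D_0)\le\bigl((1+\theta)\ln(1+\theta)-\theta\bigr)\tau\le\frac{\theta^2\tau}2.
\]
The relative entropy between Bernoulli distributions with means $p$ and $q$ is at least $p\ln(1/q)-\ln2$. Applying the data processing inequality to the event $x\in L$,
\[
|\mathcal S|\,\frac{\theta^2\tau}2\ \ge\ \frac12\ln\frac{\epsilon m}k-\ln2=\frac12\ln\frac{\epsilon m}{4k}.
\]
Substituting $\theta=15\epsilon$ and $\tau=1/(k+1)$ completes the proof.
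\end{proof}

\end{document}
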